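\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{assumption}{Assumption}
\newtheorem*{notation}{Notation}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arcosh}{arcosh}

\begin{document}
\title{Efficient multistep estimators and the sharp balance condition for partially specified stochastic differential equations with small L\'evy noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A system of stochastic differential equations with L\'evy noise of size $\varepsilon$ is observed at $n$ equidistant times, and only some of its equations have a parametric drift. The flow cannot then be computed, but multistep estimators of Adams type still apply. We determine how small the noise may be when the limit path is analytic. If $n^{-1}\log(1/\varepsilon)\to c$, then, under a rank condition, the semiparametric Fisher information is the usual information integral restricted to the contact set $K_c\subset[0,1]$ of an obstacle problem. A penalized multistep least squares estimator attains this bound, after a threshold correction if there are jumps of finite variation. Consequently the sample is as efficient as the continuous record if and only if $\log(1/\varepsilon)=o(n)$, and the rate $\varepsilon$ is attainable if and only if $c$ is below an explicit conformal constant $c^*$. Beyond that point the optimal error is $e^{-(c^*+o(1))n}$.
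\end{abstract}

\section{Introduction}

Let $X=(Y,U)$ take values in $\mathbb R^q\times\mathbb R^{d-q}$ and solve
\begin{equation}\label{sde}
dY_t=b(X_t,\theta)\,dt+\varepsilon\,dL^1_t,\qquad
dU_t=g(t,X_t)\,dt+\varepsilon\,dL^2_t,\qquad X_0=x_0,
\end{equation}
where $L=(L^1,L^2)$ is an arbitrary $d$-dimensional L\'evy process. The function $b$ is known, $\theta$ ranges over the closure $\Theta$ of a bounded open convex set $\Theta_0\subset\mathbb R^p$, and $g$ is an unknown nuisance function. The fully specified case $q=d$ is allowed. The data are $X_{t_0},\dots,X_{t_n}$ with $t_k=k/n$, and $\varepsilon=\varepsilon_n\to0$ as $n\to\infty$. The solution of \eqref{sde} with $\varepsilon=0$ is called the \textit{limit path}. We fix $(\theta_0,g_0)$ with $\theta_0\in\Theta_0$ and write $x_t=(y_t,u_t)$ for its limit path.

Estimation from discrete data under small noise goes back to Genon-Catalot \cite{GC} and Lar\'edo \cite{La}, and most results need a \textit{balance condition} which keeps the discretization error below $\varepsilon$. For the Euler type least squares estimator (LSE) with L\'evy noise, Long \textit{et al.} \cite{LSS} assume $n\varepsilon\to\infty$. For diffusions, Gloter and S{\o}rensen \cite{GS} allow any polynomial relation by expanding the generator, and Guy \textit{et al.} \cite{GLV} remove the condition by solving the limit equation. These two remedies require the whole vector field, so neither is available when $g$ is unknown. The same difficulty is familiar in econometrics, where exogenous variables must be interpolated between observations (see Bergstrom \cite{Be} and McCrorie \cite{Mc}).

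Multistep methods evaluate $b$ only at the observed states, and can therefore be applied to one equation at a time. Kobayashi and Shimizu \cite{KS} proposed to minimize the sum of squares of the Adams--Moulton residuals
\[
Y_{t_k}-Y_{t_{k-1}}-\int_{t_{k-1}}^{t_k}f(t)\,dt,
\]
where $f$ is the polynomial interpolating $b(X_{t_j},\theta)$ at $t_{k-\ell},\dots,t_k$. They treat $q=d$, assume bounds that make $b$ entire in $x$, and allow $\ell\to\infty$. Their limit theorem requires $\ell4^\ell/(n\varepsilon)\to0$, so it does not show what a high order can achieve. We answer this question for all estimators at once.

Fix a bounded domain $\Omega\supset[0,1]$ in $\mathbb C$, symmetric about the real axis, whose boundary is an analytic Jordan curve. Limit paths will be holomorphic in $\Omega$. Let $\mathscr H$ be the real Hardy space of holomorphic $f:\Omega\to\mathbb C^q$ that are real on $[0,1]$, with $\|f\|_{\mathscr H}^2=\int_{\partial\Omega}|f|^2|dz|$. We replace the local interpolants by one penalized function, and define for $\eta>0$
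\begin{multline}\label{contrast}
\Psi_{n,\eta}(\theta):=\min_{f\in\mathscr H}\bigg\{
n\sum_{k=1}^n\Big|Y_{t_k}-Y_{t_{k-1}}-\int_{t_{k-1}}^{t_k}f(t)\,dt\Big|^2\\
+\frac1n\sum_{k=1}^n|b(X_{t_k},\theta)-f(t_k)|^2+\eta^2\|f\|_{\mathscr H}^2\bigg\}.
\end{multline}
The LSE $\hat\theta_{n,\eta}$ is any measurable minimizer of $\Psi_{n,\eta}$ over $\Theta$, and the main choice is $\eta=\varepsilon$. Like the Adams contrast, $\Psi_{n,\eta}$ is a quadratic form in the increments of $Y$ and the values $b(X_{t_k},\theta)$, with coefficients that depend on neither the data nor $b$; see \eqref{ridge}.

Let $G(z,s)=-\log|z-s|+G_0(z,s)$ be the Green function of $\Omega$. For $c\in[0,\infty)$ let $\mu_c$ minimize
\begin{equation}\label{energy}
\int_0^1\!\!\int_0^1G(t,s)\mu(t)\mu(s)\,dt\,ds-2c\int_0^1\mu(t)\,dt
\qquad\text{subject to }0\le\mu\le2,
\end{equation}
and put
\begin{gather*}
V_c(z):=\int_0^1G(z,s)\mu_c(s)\,ds,\qquad K_c:=\{t\in[0,1]:V_c(t)=c\},\\
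F(z):=2\int_0^1G(z,s)\,ds,\qquad c^*:=\max_{[0,1]}F.
\end{gather*}
The potential $V_c$ stays below the obstacle $c$, and $K_c$ is its \textit{contact set}. The constraint $2$ appears because each observation gives both a value and a derivative of $y$. With $a_t:=\partial_\theta b(x_t,\theta_0)\in\mathbb R^{q\times p}$, set
\[
I_c:=\int_{K_c}a_t^Ta_t\,dt,\qquad S_c:=\int_{K_c}a_t^T\,dL^1_t.
\]

Suppose that $n^{-1}\log(1/\varepsilon)\to c$. We prove the following.
\begin{itemize}
\item If $c<c^*$, then $\varepsilon^{-1}(\hat\theta_{n,\varepsilon}-\theta_0)\to I_c^{-1}S_c$ in probability (Theorem \ref{thm:dist}). Since $K_0=[0,1]$, the limit found in \cite{LSS,KS} is reached as soon as $n/\log(1/\varepsilon)\to\infty$.
\item If $L$ has a standard Brownian part and $D_ub$ has rank $q$, no estimator improves on $N(0,I_c^{-1})$ (Theorem \ref{thm:bound}). For $0<c<c^*$ we have $0<|K_c|<1$. Thus a fixed part of the observation period contributes no information about $\theta$, although it is sampled as densely as the rest.
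\item If moreover the rank is $q$ along the whole path, the rate $\varepsilon$ is lost exactly at $c=c^*$, and the optimal error is $e^{-(c^*+o(1))n}$ from there on (Theorem \ref{thm:res} and Corollary \ref{cor}).
\end{itemize}
For a single equation ($q=1$), the rank condition just says that the drift depends on the unmodelled coordinates to first order. The upper bounds hold without it, but we do not claim that they are then optimal.

Several ingredients come from other areas. Fitting a smooth function jointly to data and to a differential equation is the idea of Ramsay \textit{et al.} \cite{RHCC}. Multistep formulae and test functions are used for learning deterministic dynamics by Keller and Du \cite{KD} and Messenger and Bortz \cite{MB}, respectively. Problem \eqref{energy} is a Green version of the constrained equilibrium problem of Rakhmanov \cite{Ra} and Dragnev and Saff \cite{DS}. The loss of information is related to the Runge phenomenon: by Platte \textit{et al.} \cite{PTK}, stable recovery of an analytic function from equidistant values is at best root-exponential in $n$ (see also Adcock and Shadrin \cite{AS}). Those results concern the whole function. For the parameter $\theta$, full efficiency persists well beyond the root-exponential range. To our knowledge, an information bound determined by a free boundary has not appeared before in this setting.

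\begin{notation}\normalfont
We write $\|v\|_\Omega:=\sup_\Omega|v|$, and $|E|$ is the Lebesgue measure of $E$. The intervals $(t_{k-1},t_k]$ are called cells. Unmarked norms and inner products are those of $L^2[0,1]$ or of $\mathbb L:=L^2([0,1];\mathbb R^q)^2$. For a bounded function $f$ on $[0,1]$, $T_nf\in\mathbb L$ is the pair of step functions equal to
\[
\Big(n\int_{t_{k-1}}^{t_k}f(t)\,dt,\ f(t_k)\Big)
\]
on the $k$-th cell. Let $\Phi$ be the Riemann map of $\Omega$ onto the unit disc with $\Phi(\frac12)=0$ and $\Phi'(\frac12)>0$. It extends conformally beyond $\overline\Omega$. For $s\in[0,1]$ put $\Phi_s:=(\Phi-\Phi(s))/(1-\Phi(s)\Phi)$, so that $G(z,s)=-\log|\Phi_s(z)|$. Constants $C$ may change from line to line.
\end{notation}

\begin{assumption}\normalfont
Conditions (A1)--(A4) are in force throughout. The last two are used only where stated.
\begin{enumerate}[label={\rm(A\arabic*)}]
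\item The functions $b(\cdot,\theta)$ have a common Lipschitz constant on $\mathbb R^d$. The functions $g_0$ and $D_xg_0$ are continuous, and $D_xg_0$ is bounded.
\item For an open set $\mathcal O$ with $\mathbb R^d\subset\mathcal O\subset\mathbb C^d$, the function $b$ extends to $\mathcal O\times\Theta$ and is holomorphic in $x$, with $b$, $\partial_\theta b$ and $\partial_\theta^2b$ jointly continuous.
\item The path $x$ extends to a holomorphic map from a neighborhood of $\overline\Omega$ into $\mathcal O$.
\item For $\theta\ne\theta_0$ the functions $b(x_\cdot,\theta)$ and $b(x_\cdot,\theta_0)$ are not identical on $[0,1]$, and $\int_0^1a_t^Ta_t\,dt$ is positive definite.
\item $L=W+J$, where $W$ is a standard $d$-dimensional Brownian motion and $J$ is an independent L\'evy process.
\item The matrix $D_ub(x_t,\theta_0)$ has rank $q$ for some $t\in[0,1]$.
\end{enumerate}
\end{assumption}

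A sequence $(\theta_n,g_n)$ is \textit{admissible} if $\theta_n\to\theta_0$, the $g_n$ are continuous with a common Lipschitz constant in $x$, $g_n\to g_0$ locally uniformly, and the limit paths $x^n=(y^n,u^n)$ are holomorphic in $\Omega$ with $\|x^n-x\|_\Omega\to0$. From now on $X$ solves \eqref{sde} for an admissible sequence, driven by the same $L$ for all $n$. This includes the constant sequence, and it makes the upper and lower bounds refer to the same neighborhoods. Note that $\dot y^n=b(x^n,\theta_n)$ is bounded in $\mathscr H$ for large $n$. All results also hold along subsequences of $n$.

\section{Convergence}

\begin{proposition}\label{prop:gron}
Put $Z^n:=(X-x^n)/\varepsilon$ and $\rho^n_t:=(b(X_t,\theta_n)-b(x^n_t,\theta_n))/\varepsilon$. Then
\[
\sup_{t\le1}\big(|Z^n_t|+|\rho^n_t|\big)\le C\sup_{t\le1}|L_t|,
\]
and the difference of the two components of $T_n\rho^n$ tends to zero in $L^2[0,1]$ almost surely.
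\end{proposition}

\begin{proof}
The bound is Gronwall's inequality. It shows that $Z^n-L$ is Lipschitz with constant $C\sup|L|$, and that $\rho^n_t-D_xb(x_t,\theta_0)Z^n_t\to0$ uniformly. Hence the oscillation of $\rho^n$ on the cell containing $t$ is bounded, and it tends to zero whenever $L$ is continuous at $t$. Dominated convergence finishes the proof.
\end{proof}

\subsection{Deterministic inequalities}

The kernel $G$ defines a compact, strictly positive operator on $L^2[0,1]$, so \eqref{energy} has a unique minimizer. Its potential $V_c$ is nonnegative and continuous on $\overline\Omega$, and vanishes on $\partial\Omega$.

\begin{lemma}\label{lem:K}
\begin{enumerate}[label={\rm(\roman*)}]
\item $V_c\le c$ on $\Omega$, and $\mu_c=2$ a.e.\ on $[0,1]\setminus K_c$.
\item $K_0=[0,1]$. If $0<c<c^*$, then $0<|K_c|<1$. If $c\ge c^*$, then $V_c=F$ and $|K_c|=0$.
\item Let $c<c^*$. There is an open set $O_c\subset K_c\cap(0,1)$ with $|K_c\setminus O_c|=0$ such that, for each compact $E\subset O_c$ and all sufficiently small $\delta>0$,
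\begin{equation}\label{slope}
V_c(t+i\tau)\ge c-(2\pi-\delta)|\tau|\qquad(\dist(t,E)\le\delta,\ |\tau|\le\delta).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The minimizer is characterized by the conditions $V_c\le c$ a.e.\ on $\{\mu_c>0\}$ and $V_c\ge c$ a.e.\ on $\{\mu_c<2\}$. Continuity and the maximum principle give (i). The conditions hold for $\mu=0$ if $c=0$, and for $\mu=2$ if $c\ge c^*$. In the latter case $|K_c|=0$, because $F$ is real analytic on $(0,1)$ and $F'(0+)=\infty$.

Let $c<c^*$. By (i), $\sigma:=2-\mu_c$ is not a.e.\ zero. We use a squaring argument of the kind found in Deift \textit{et al.} \cite{DKM}. The function $V_c=F-\int G(\cdot,s)\sigma(s)\,ds$ is locally absolutely continuous on $(0,1)$, and
\[
V_c'(t)=\mathrm{p.v.}\!\int_0^1\frac{\sigma(s)}{t-s}\,ds+k(t)\quad\text{a.e.},
\]
with $k$ real analytic. Moreover $\sigma V_c'=0$ a.e., since $\sigma$ vanishes off $K_c$ and $V_c$ is constant on $K_c$. The function $\mathcal C(z):=\int_0^1\sigma(s)(z-s)^{-1}ds+k(z)$ has boundary values $V_c'\mp i\pi\sigma$ from above and below, in $L^2_{\rm loc}(0,1)$. Hence $\mathcal C^2$ has the same boundary value
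\[
\mathcal R:=(V_c')^2-\pi^2\sigma^2
\]
from both sides, in $L^1_{\rm loc}(0,1)$. By Morera's theorem $\mathcal C^2$ continues across $(0,1)$. So $\mathcal R$ has a real analytic version, which is not identically zero, and $\pi^2\sigma^2=\max(-\mathcal R,0)$ a.e.

Put $O_c:=\{\mathcal R<0\}$. This set is nonempty, $\sigma$ is continuous and positive on it, and it lies in the closed set $K_c$. Since $\mathcal R\le0$ a.e.\ on $K_c$ and the zeros of $\mathcal R$ are isolated, $|K_c\setminus O_c|=0$. On a neighborhood of $E$ we have $\mu_c\le2-\delta_1$ for some $\delta_1>0$. As $G_0(t+i\tau,s)$ is smooth and even in $\tau$, for $t$ near $E$ we get
\begin{align*}
c-V_c(t+i\tau)&=\frac12\int_0^1\log\Big(1+\frac{\tau^2}{(t-s)^2}\Big)\mu_c(s)\,ds+O(\tau^2)\\
&\le\pi(2-\delta_1)|\tau|+O(\tau^2).
\end{align*}
This proves (iii).

Finally, suppose that $c>0$ and $|K_c|=1$. Then $c-V_c$ is harmonic in $\Omega\setminus[0,1]$, zero on $[0,1]$ and equal to $c$ on $\partial\Omega$. It therefore dominates a positive multiple of the Green function of the complement of $[0,1]$ with pole at infinity. Hence $V_c(0)-V_c(-t)\ge\sqrt t/C$ for small $t>0$. This is impossible, since the potential of a bounded density has modulus of continuity $O(t\log(1/t))$.
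\end{proof}

Part (i) of the next lemma says that, outside $K_c$, values and derivatives on the grid can be prescribed independently, with a norm exponentially smaller than $e^{cn}$.

\begin{lemma}\label{lem:herm}
Fix $c\in[0,\infty)$. The terms $o(n)$ below are uniform in the data, in $v$ and in $z$.
\begin{enumerate}[label={\rm(\roman*)}]
\item Let $E\subset[0,1]\setminus K_c$ be compact and $c_E:=\max_EV_c<c$. Let $\alpha_k,\alpha_k'\in[-1,1]$, $0\le k\le n$, vanish unless $t_k\in E$. For large $n$ there is a function $v$, holomorphic in $\Omega$ and real on $[0,1]$, such that
\begin{gather*}
\|v\|_\Omega+\|v'\|_\Omega\le e^{nc_E+o(n)},\\
|v(t_k)-\alpha_k|+|v'(t_k)-\alpha'_k|\le e^{-n(c-c_E)+o(n)}\qquad(0\le k\le n).
\end{gather*}
The last left-hand side is zero for $k=0$, and for all $k$ if $c>c^*$.
\item Every bounded holomorphic $v$ on $\Omega$ satisfies
\[
|v(z)|\le M_n(v)\,e^{n(c-V_c(z))+o(n)},
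\]
where $M_n(v):=\max_{1\le k\le n}(|v(t_k)|+|v'(t_k)|)+e^{-cn}\|v\|_\Omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $k\ge1$ define
\[
m_k:=\Big\lfloor n\int_0^{t_k}\mu_c\Big\rfloor-\Big\lfloor n\int_0^{t_{k-1}}\mu_c\Big\rfloor\in\{0,1,2\}.
\]
Take $m_0=2$ for (i) and $m_0=0$ for (ii). Then $n^{-1}\sum m_k\delta_{t_k}\to\mu_c\,dt$ weakly. For $k\ge1$ we have $m_k=2$ unless $\dist(t_k,K_c)\le1/n$.

Put $P:=\prod_k\Phi_{t_k}^{m_k}$ and $P_j:=P/\Phi_{t_j}^{m_j}$. At a point $z\in\overline\Omega$, all factors $\Phi_{t_k}$ have modulus at most $1$ and uniformly bounded derivatives. All of them except the one for the nearest node have modulus at least $1/(Cn)$. Lemma \ref{lem:riem} therefore gives
\[
|P(z)|+|P_j(z)|+|P_j'(z)|\le e^{-nV_c(z)+o(n)},\qquad|P_j(t_j)|=e^{-nV_c(t_j)+o(n)}.
\]
With $e_j:=P_j/P_j(t_j)$, consider the Hermite interpolant
\[
\mathcal I(z):=\sum_{j:\,m_j\ge1}\Big\{\alpha_j+\mathbf 1_{\{m_j=2\}}\big(\alpha_j'-\alpha_je_j'(t_j)\big)(z-t_j)\Big\}e_j(z).
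\]
It satisfies $\mathcal I(t_j)=\alpha_j$ if $m_j\ge1$ and $\mathcal I'(t_j)=\alpha_j'$ if $m_j=2$. Also,
\begin{equation}\label{interp}
|\mathcal I(z)|+|\mathcal I'(z)|\le e^{-nV_c(z)+o(n)}\max_{j:\,m_j\ge1}(|\alpha_j|+|\alpha_j'|)e^{nV_c(t_j)}.
\end{equation}

For (i) take $v=\mathcal I$. The interpolation is exact where $m_k=2$. If $m_k<2$ and $n$ is large, then $t_k\notin E$ and $V_c(t_k)=c-o(1)$, so \eqref{interp} gives the claim. If $c>c^*$, then $K_c$ is empty and all $m_k$ equal $2$.

For (ii) take $\alpha_j=v(t_j)$ and $\alpha'_j=v'(t_j)$. Since $V_c\le c$, \eqref{interp} shows that $\mathcal I$ obeys the asserted bound. The function $(v-\mathcal I)/P$ is holomorphic and $|P|=1$ on $\partial\Omega$. Its modulus is thus at most $\|v\|_\Omega+\|\mathcal I\|_\Omega\le M_n(v)e^{nc+o(n)}$. Multiplying by $P$ completes the proof.
\end{proof}

Inside $K_c$, on the other hand, values and derivatives are tied together by a linear multistep formula.

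\begin{lemma}\label{lem:lmm}
Let $c<c^*$, $\phi\in C_c^\infty(O_c)$ and $\phi_n(t):=\sqrt{n/\pi}\int\phi(s)e^{-n(t-s)^2}ds$. There is $\kappa>0$ such that, for large $n$ and all bounded holomorphic $v$ on $\Omega$,
\[
\Big|\sum_{k=1}^n\big(\phi_n'(t_k)v(t_k)+\phi_n(t_k)v'(t_k)\big)\Big|\le e^{-\kappa n}M_n(v).
\]
\end{lemma}

\begin{proof}
We integrate against a Gaussian multiplier, as is done for sinc series in \cite{SS}. Let $E$ be the support of $\phi$. Choose $\delta$ so that \eqref{slope} holds and the region in \eqref{slope} lies in $\Omega\cap\{0<\operatorname{Re}z<1\}$. For $s\in E$, take a rectangle around $s$ with horizontal sides on $\tau=\pm\delta/2$, whose vertical sides pass through midpoints of cells at distance between $\delta/2$ and $\delta$ from $s$.

On its boundary $|\sin\pi nz|\ge e^{\pi n|\tau|}/4$, where $z=t+i\tau$. By Lemma \ref{lem:herm} (ii) and \eqref{slope}, we have there
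\[
\Big|\frac{v(z)e^{-n(z-s)^2}}{\sin^2\pi nz}\Big|
\le M_n(v)e^{-n\{(t-s)^2+\delta|\tau|-\tau^2\}+o(n)}
\le M_n(v)e^{-n\delta^2/4+o(n)}.
\]
The residue of this function at $t_k$ is $(\pi n)^{-2}(ve^{-n(\cdot-s)^2})'(t_k)$. At a node $t_k$, $k\ge1$, outside the rectangle, the same derivative is at most $CnM_n(v)e^{-n\delta^2/4}$ in modulus. Hence
\[
\Big|\sum_{k=1}^n\big(ve^{-n(\cdot-s)^2}\big)'(t_k)\Big|\le M_n(v)e^{-n\delta^2/4+o(n)}
\]
uniformly in $s\in E$. Multiply the sum by $\sqrt{n/\pi}\,\phi(s)$ and integrate in $s$.
\end{proof}

\subsection{Convergence theorems}

Regard $T_n$ as an operator from $\mathscr H$ to $\mathbb L$, and put $Q_n:=(1+\eta^{-2}T_nT_n^*)^{-1}$. Then $0\le Q_n\le1$ and
\begin{equation}\label{ridge}
\min_{f\in\mathscr H}\big\{\|w-T_nf\|^2+\eta^2\|f\|_{\mathscr H}^2\big\}=\langle w,Q_nw\rangle,
\end{equation}
where the minimizer satisfies $T_nf=(1-Q_n)w$. In particular $\Psi_{n,\eta}(\theta)=\langle w_n(\theta),Q_nw_n(\theta)\rangle$, where $w_n(\theta)$ equals $\big(n(Y_{t_k}-Y_{t_{k-1}}),\,b(X_{t_k},\theta)\big)$ on the $k$-th cell. We consider penalties $\eta=\eta_n$ such that
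\begin{equation}\label{regime}
\eta\to0,\qquad\varepsilon^2\log(1/\eta)\to0,\qquad n^{-1}\log(1/\eta)\to c\in[0,c^*).
\end{equation}
The middle condition is automatic if $\eta\ge\varepsilon$.

\begin{proposition}\label{prop:Q}
Under \eqref{regime}, $Q_n$ converges strongly to the orthogonal projection
\[
\Pi_c(w_1,w_2):=\tfrac12\mathbf 1_{K_c}\,(w_1-w_2,\ w_2-w_1).
\]
The operators $\eta^{-1}T_n^*Q_n$ have norm at most $1/2$ and converge strongly to zero. Moreover, $\tr(1-Q_n)\le C\log(1/\eta)$.
\end{proposition}

\begin{proof}
The operators act coordinatewise, so let $q=1$. Since $0\le Q_n\le1$, it suffices to prove $\langle w,Q_nw\rangle\to0$ on a total subset of the kernel of $\Pi_c$, and $\langle w,(1-Q_n)w\rangle\to0$ on a total subset of its range.

The kernel is the closed span of the pairs $(f,f)$ with $f$ a polynomial, and the pairs $(0,\chi)$ with $\chi\in C_c((0,1)\setminus K_c)$ and $|\chi|\le1$. For the first kind, insert $f$ in \eqref{ridge}. For the second, take $v$ from Lemma \ref{lem:herm} (i) with $\alpha_k=0$ and $\alpha_k'=\chi(t_k)$, and insert $v'$. Then $T_nv'\to(0,\chi)$ and $\eta\|v'\|_{\mathscr H}\le e^{-n(c-c_E)+o(n)}\to0$.

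The pairs $w=(\phi,-\phi)$ with $\phi\in C_c^\infty(O_c)$ are dense in the range. Let $f_n$ be the minimizer in \eqref{ridge} for such a pair, and put $v_n(z):=\int_0^zf_n$. We have $\|T_nf_n\|\le\|w\|$ and $\eta\|f_n\|_{\mathscr H}\le\|w\|$. By the first bound, the piecewise linear interpolant $\bar v_n$ of $v_n$ on the grid is bounded in $W^{1,2}[0,1]$, and $n^{-1}\sum_{k\ge1}v_n'(t_k)^2\le C$. The second bound and the inequality $|f(z)|\le C\|f\|_{\mathscr H}\dist(z,\partial\Omega)^{-1/2}$ give $\|v_n\|_\Omega\le C/\eta$. Thus $M_n(v_n)\le e^{o(n)}$. Since $\phi_n\to\phi$ in $C^1$, integration by parts yields
\begin{align*}
\langle w,(1-Q_n)w\rangle=\langle w,T_nf_n\rangle
&=-\int_0^1\phi'\bar v_n\,dt-\sum_{k=1}^nv_n'(t_k)\int_{t_{k-1}}^{t_k}\phi\,dt\\
&=-\frac1n\sum_{k=1}^n(\phi_nv_n)'(t_k)+o(1).
\end{align*}
This tends to zero by Lemma \ref{lem:lmm}, and so $Q_n\to\Pi_c$.

The second assertion follows from the identity $\|\eta^{-1}T_n^*Q_nw\|_{\mathscr H}^2=\langle w,(Q_n-Q_n^2)w\rangle$ and from $\Pi_c^2=\Pi_c$. For the last one, use the orthonormal basis $f_j=\Phi^j(\Phi'/2\pi)^{1/2}$, $j\ge0$, of $\mathscr H$. It decays geometrically in $j$, uniformly on $[0,1]$. Therefore
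\begin{align*}
\tr(1-Q_n)&=\tr\big(T_n^*T_n(\eta^2+T_n^*T_n)^{-1}\big)\\
&\le\sum_j\min\big(1,\eta^{-2}\|T_nf_j\|^2\big)\le C\log(1/\eta).\qedhere
\end{align*}
\end{proof}

\begin{proposition}\label{prop:r}
Assume \eqref{regime}, and let $r_n$ be the second component of $Q_nw_n(\theta_n)$.
\begin{enumerate}[label={\rm(\roman*)}]
\item $\|r_n\|\to0$ in probability.
\item If deterministic functions $\chi_n$ converge to $\chi$ in $L^2([0,1];\mathbb R^q)$, then
\[
\langle\chi_n,r_n\rangle=-\frac\varepsilon2\int_{K_c}\chi\cdot dL^1+o_P(\varepsilon+\eta).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Deleting the jumps of $L$ above a large level changes $L$ on $[0,1]$ with arbitrarily small probability. We may therefore assume that $L$ is square integrable. Let $\xi_n$ equal $n(L^1_{t_k}-L^1_{t_{k-1}})$ on the $k$-th cell. By \eqref{sde},
\begin{equation}\label{decomp}
w_n(\theta_n)=T_n\dot y^n+\varepsilon T_n\rho^n+\varepsilon(\xi_n,0).
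\end{equation}

(i) Propositions \ref{prop:Q} and \ref{prop:gron} give $\|Q_nT_n\dot y^n\|\le C\eta$ and $\|T_n\rho^n\|=O_P(1)$. The second components of $Q_n(\xi_n,0)$ and $-(1-Q_n)(\xi_n,0)$ coincide. The mean of $\xi_n$ and its covariance operator on $L^2$ are bounded uniformly in $n$, so
\[
E\|(1-Q_n)(\xi_n,0)\|^2\le C+C\tr(1-Q_n)\le C\log(1/\eta).
\]
Hence $\|r_n\|=O_P(\eta+\varepsilon\sqrt{\log(1/\eta)})$.

(ii) Pair \eqref{decomp} with $Q_n(0,\chi_n)$, which converges to $\frac12\mathbf 1_{K_c}(-\chi,\chi)$. The first term gives $\langle T_n^*Q_n(0,\chi_n),\dot y^n\rangle_{\mathscr H}=o(\eta)$. The second gives $o_P(\varepsilon)$ by Proposition \ref{prop:gron}. The third gives $\varepsilon\int_0^1\bar\chi_n\cdot dL^1$, where $\bar\chi_n$ consists of the cell averages of the first component of $Q_n(0,\chi_n)$. These integrands are deterministic and converge in $L^2$ to $-\frac12\mathbf 1_{K_c}\chi$, so the integrals converge in mean square.
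\end{proof}

\section{Main results}

\begin{theorem}[Consistency]\label{thm:cons}
Under \eqref{regime}, $\hat\theta_{n,\eta}\to\theta_0$ in probability along every admissible sequence.
\end{theorem}

\begin{proof}
Write $w_n(\theta)-w_n(\theta_n)=(0,d_n(\theta))$. Then
\[
\Psi_{n,\eta}(\theta)-\Psi_{n,\eta}(\theta_n)=2\langle d_n(\theta),r_n\rangle+\big\langle(0,d_n(\theta)),Q_n(0,d_n(\theta))\big\rangle.
\]
Almost surely, $d_n(\theta)\to d(\theta):=b(x_\cdot,\theta)-b(x_\cdot,\theta_0)$ uniformly in $(t,\theta)$. The set $\{d(\theta):\theta\in\Theta\}$ is compact in $L^2$. By Propositions \ref{prop:Q} and \ref{prop:r} (i), the display converges in probability to $\frac12\int_{K_c}|d(\theta)|^2dt$, uniformly in $\theta$. This limit is continuous in $\theta$. It vanishes only at $\theta_0$, by (A4), because $d(\theta)$ is analytic in $t$ and $|K_c|>0$. Compactness of $\Theta$ gives the claim.
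\end{proof}

\begin{theorem}[Asymptotic distribution]\label{thm:dist}
Under \eqref{regime}, $I_c$ is positive definite and, along every admissible sequence,
\[
\hat\theta_{n,\eta}-\theta_n=\varepsilon I_c^{-1}S_c+o_P(\varepsilon+\eta).
\]
In particular, if $n^{-1}\log(1/\varepsilon)\to c<c^*$, then $\varepsilon^{-1}(\hat\theta_{n,\varepsilon}-\theta_n)\to I_c^{-1}S_c$ in probability.
\end{theorem}

\begin{proof}
Positivity follows from (A4), analyticity and $|K_c|>0$. Write $\hat\theta=\hat\theta_{n,\eta}$. Let $\hat a$ and $a^n$ be the step functions with values $\partial_\theta b(X_{t_k},\hat\theta)$ and $\partial_\theta b(x^n_{t_k},\theta_n)$. Inner products of matrix functions are taken column by column. With probability tending to one, $\hat\theta\in\Theta_0$, and then
\begin{equation}\label{normal}
0=\langle a^n,r_n\rangle+\langle\hat a-a^n,r_n\rangle+\big\langle Q_n(0,\hat a),(0,d_n(\hat\theta))\big\rangle.
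\end{equation}
The first term is $-\varepsilon S_c/2+o_P(\varepsilon+\eta)$ by Proposition \ref{prop:r} (ii). Since $\|\hat a-a^n\|\le O_P(1)(\varepsilon+|\hat\theta-\theta_n|)$, the second is $o_P(1)(\varepsilon+|\hat\theta-\theta_n|)$ by Proposition \ref{prop:r} (i). Finally $\hat a=a+o_P(1)$ and $d_n(\hat\theta)=(a+o_P(1))(\hat\theta-\theta_n)$, uniformly in $t$. So the third term is $(I_c/2+o_P(1))(\hat\theta-\theta_n)$. Solving \eqref{normal} proves the theorem.
\end{proof}

\begin{remark}\normalfont
The estimator uses neither $c$ nor $K_c$. If $\lambda:=\log(1/\varepsilon)=o(n)$, it need not use the true domain either. Suppose that (A3) and admissibility hold for an unknown domain, and form \eqref{contrast} with any fixed $\Omega$ and $\log(1/\eta)=\min(\lambda^2,\sqrt{n\lambda})$. Then \eqref{regime} holds with $c=0$. By Bernstein's approximation theorem, $\dot y^n$ is within $\varepsilon^2$ on $[0,1]$ of a polynomial of degree $O(\lambda)$, whose norm in $\mathscr H$ is at most $\varepsilon^{-C}$. Thus $\|Q_nT_n\dot y^n\|\le2\varepsilon^2+\eta\varepsilon^{-C}=o(\varepsilon)$. With this bound for the first term of \eqref{decomp}, the proofs above again give the limit $I_0^{-1}S_0$.
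\end{remark}

The contribution of the jumps to $S_c$ can be removed by thresholding, as in Mancini \cite{Ma} and Shimizu \cite{Sh}. Take $\eta=\varepsilon$. Let $\hat r$ be the second component of $Q_nw_n(\hat\theta)$ and put $\hat I:=2\langle(0,\hat a),Q_n(0,\hat a)\rangle$. For $N\in\mathbb N$ and $\kappa>0$, let $\vartheta_\kappa(z):=z\min\{1,(|z|/\kappa-1)_+\}$ and define
\[
\hat\theta^{N,\kappa}:=\hat\theta-\varepsilon\hat I^{-1}\sum_{j=1}^N\hat a_{j/N}^T\,\vartheta_\kappa\Big(-\frac2\varepsilon\int_{(j-1)/N}^{j/N}\hat r\,dt\Big),
\]
with no correction if $\hat I$ is singular.

\begin{proposition}\label{prop:jump}
Suppose that $n^{-1}\log(1/\varepsilon)\to c<c^*$ and $L^1_t=W^1_t+\sum_{s\le t}\Delta L^1_s$, with $W^1$ a standard Brownian motion and absolutely summable jumps. Then $\varepsilon^{-1}(\hat\theta^{N,\kappa}-\theta_n)$ converges in probability to a limit $\Xi_{N,\kappa}$ that is the same for all admissible sequences, and almost surely
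\[
\lim_{\kappa\to0}\lim_{N\to\infty}\Xi_{N,\kappa}=I_c^{-1}\int_{K_c}a_t^T\,dW^1_t\sim N(0,I_c^{-1}).
\]
\end{proposition}

\begin{proof}
The difference $\hat r-r_n$ is the second component of $Q_n(0,d_n(\hat\theta))$. Propositions \ref{prop:Q} and \ref{prop:r} and Theorem \ref{thm:dist} give $\hat I\to I_c$ and, for each $t$,
\[
-\frac2\varepsilon\int_0^t\hat r\,ds\to\Gamma_t:=\int_0^t\mathbf 1_{K_c}(s)\big(dL^1_s-a_sI_c^{-1}S_c\,ds\big)
\]
in probability. Hence $I_c\,\Xi_{N,\kappa}=S_c-\sum_ja_{j/N}^T\vartheta_\kappa(\Gamma_{j/N}-\Gamma_{(j-1)/N})$. The path $\Gamma$ is c\`adl\`ag, and $\vartheta_\kappa$ is continuous and vanishes near zero. As $N\to\infty$ the sum therefore tends to $\sum_{t\in K_c}a_t^T\vartheta_\kappa(\Delta L^1_t)$. Now let $\kappa\to0$.
\end{proof}

We turn to lower bounds. A \textit{loss} is a bounded, uniformly continuous, symmetric function $\mathcal L:\mathbb R^p\to[0,\infty)$ with convex sublevel sets. Estimators $\tilde\theta_n$ are arbitrary functions of the sample, and may depend on $\varepsilon$, $\theta_0$, $g_0$ and the law of $L$.

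\begin{theorem}[Information bound]\label{thm:bound}
Assume {\rm(A5)} and {\rm(A6)}, and let $n^{-1}\log(1/\varepsilon)\to c<\infty$.
\begin{enumerate}[label={\rm(\roman*)}]
\item If $c<c^*$, then for every loss
\[
\inf_{(\tilde\theta_n)}\ \sup_{(\theta_n,g_n)}\ \liminf_{n\to\infty}
E\,\mathcal L\big(\varepsilon^{-1}(\tilde\theta_n-\theta_n)\big)\ge\int\mathcal L\,dN(0,I_c^{-1}),
\]
where the supremum is over admissible sequences. Equality holds if $L^1$ is as in Proposition \ref{prop:jump}. If $L^1=W^1$, the infimum is attained by $\hat\theta_{n,\varepsilon}$.
\item If $c\ge c^*$, then for every $(\tilde\theta_n)$ there is an admissible sequence along which $\varepsilon^{-1}|\tilde\theta_n-\theta_n|\to\infty$ in probability.
\end{enumerate}
\end{theorem}

\begin{theorem}[Resolution limit]\label{thm:res}
Assume {\rm(A5)}, and let $D_ub(x_t,\theta_0)$ have rank $q$ for all $t\in[0,1]$. For $c>c^*$ and $h\in\mathbb R^p$ there is an admissible sequence such that, for large $n$,
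\[
\theta_n=\theta_0+e^{-cn}h,\qquad x^n_{t_k}=x_{t_k}\quad(0\le k\le n).
\]
For every sequence $\varepsilon\to0$, the total variation distance between the laws of the sample under $(\theta_n,g_n)$ and under $(\theta_0,g_0)$ tends to zero.
\end{theorem}

In both proofs we add a function from Lemma \ref{lem:herm} (i) to $y$ and adjust $u$. The differential equation has to hold exactly, because between the nodes the perturbation can be exponentially larger than $\varepsilon$. Also, $D_ub$ may lose rank at points of $\Omega$. We handle both difficulties by the device behind Tougeron's implicit function theorem \cite{To}. Put
\[
B:=D_ub,\qquad\Lambda:=\det(BB^T),\qquad B^\sharp:=B^T\operatorname{adj}(BB^T).
\]
These functions of $(x,\theta)$ are holomorphic in $x$, and $BB^\sharp$ is $\Lambda$ times the identity. A subscript $0$ on them denotes evaluation at $(x_z,\theta_0)$, and a subscript $*$ denotes evaluation at $(x^*_z,\theta_n)$.

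\begin{proposition}\label{prop:lift}
Let $\theta_n\to\theta_0$. Let $x^*=(y^*,u^*)$ and the $\mathbb C^q$-valued functions $\gamma,v$ depend on $n$, be holomorphic in $\Omega$ and be real on $[0,1]$. Suppose that $x^*$ is holomorphic and converges uniformly to $x$ on a fixed neighborhood of $\overline\Omega$, and that
\[
\dot y^*=b(x^*,\theta_n)+\Lambda_*^2\gamma,\qquad\|\gamma\|_\Omega+\|v\|_\Omega+\|v'\|_\Omega\to0.
\]
For large $n$ there is a holomorphic $\omega$, real on $[0,1]$, such that
\[
x^n=(y^n,u^n):=\big(y^*+\Lambda_*^3v,\ u^*+\Lambda_*B^\sharp_*\omega\big)
\]
satisfies $\dot y^n=b(x^n,\theta_n)$, and the following hold.
\begin{enumerate}[label={\rm(\roman*)}]
\item $|\omega-\gamma-\Lambda_*v'|\le C(|v|+|\gamma|^2+|v'|^2)$ at every point of $\Omega$.
\item If $\Lambda_*(t)\ne0$ and $\dot y^n_t=b(y^n_t,u^*_t,\theta_n)$, then $\omega(t)=0$.
\item If $x^n_0=x_0$, then $x^n$ is the limit path of an admissible sequence $(\theta_n,g_n)$ in which $g_n-g_0$ depends on $t$ only.
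\end{enumerate}
\end{proposition}

\begin{proof}
We have $x^n-x^*=\Lambda_*\xi$ with $\xi:=(\Lambda_*^2v,B_*^\sharp\omega)$. By Taylor's formula,
\begin{gather*}
b(x^n,\theta_n)-b(x^*,\theta_n)=\Lambda_*^2\big\{\Lambda_*D_yb(x^*,\theta_n)v+\omega+\mathcal N\big\},\\
\mathcal N:=\int_0^1(1-s)D_x^2b(x^*+s\Lambda_*\xi,\theta_n)[\xi,\xi]\,ds.
\end{gather*}
On the other hand, $\dot y^n-b(x^*,\theta_n)=\Lambda_*^2(\gamma+\Lambda_*v'+3\Lambda_*'v)$. The differential equation is therefore implied by
\begin{equation}\label{fix}
\omega=\gamma+\Lambda_*v'+\big(3\Lambda_*'-\Lambda_*D_yb(x^*,\theta_n)\big)v-\mathcal N,
\end{equation}
and is equivalent to it wherever $\Lambda_*\ne0$. The coefficients are bounded on $\Omega$ uniformly in $n$. For small $v$ and $\omega$ we have $|\mathcal N|\le C(|v|+|\omega|)^2$ and $|D_\omega\mathcal N|\le C(|v|+|\omega|)$.

For large $n$, the right-hand side of \eqref{fix} is thus a contraction of a fixed small ball in $\mathbb C^q$, uniformly in $z\in\Omega$. Its fixed point is the uniform limit of the iterates from $0$, so it is holomorphic, and real on $[0,1]$. It satisfies $|\omega|\le C(|\gamma|+|v|+|v'|)$, which gives (i). Uniqueness of the fixed point gives (ii). For (iii), take $g_n(t,\cdot):=g_0(t,\cdot)+\dot u^n_t-g_0(t,x^n_t)$. Since $\|x^n-x\|_\Omega\to0$, Cauchy's estimate shows that $g_n-g_0\to0$ uniformly.
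\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bound}]
Fix $\delta>0$. We construct a submodel whose information is at most $I_c+\delta\,\mathrm{Id}$. Let $A_t$ be the Jacobian in $x$ of $(b(\cdot,\theta_0),g_0(t,\cdot))$ at $x_t$.

\textit{Step 1: choice of a direction.} By (A6), $\Lambda_0$ has finitely many zeros in $[0,1]$. Choose a smooth $\psi$ with $0\le\psi\le1$, compactly supported in $(0,1)\setminus(K_c\cup\{\Lambda_0=0\})$, such that
\[
\int_0^1(1-\psi)^2a^Ta\,dt\le I_c+\tfrac\delta2\,\mathrm{Id}.
\]
Let the $d\times p$ matrix function $\bar\zeta=(\bar\zeta^1,\bar\zeta^2)$ solve $\bar\zeta'=A\bar\zeta+((1-\psi)a,0)$ with $\bar\zeta(0)=0$. Take real matrix polynomials $R_1$ and $R_2$, vanishing at $0$, that approximate $\psi a/\Lambda_0^2$ and $\bar\zeta^2$ in $C^1[0,1]$. Define $\zeta=(\zeta^1,\zeta^2)$ by
\begin{align*}
\dot\zeta^1&=D_yb(x,\theta_0)\zeta^1+B_0R_2+a-\Lambda_0^2R_1,\qquad\zeta^1(0)=0,\\
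\zeta^2&=R_2+\Lambda_0B_0^\sharp\big(\psi a/\Lambda_0^2-R_1\big).
\end{align*}
As the approximations improve, $\zeta\to\bar\zeta$ in $C^1$. We may thus fix $R_1$ and $R_2$ so that $\tilde a:=\dot\zeta-A\zeta$ satisfies
\begin{equation}\label{info}
\int_0^1\tilde a^T\tilde a\,dt\le I_c+\delta\,\mathrm{Id}.
\end{equation}
If $c=0$, then $\psi=0$, and we take $R_1=0$.

\textit{Step 2: the alternatives.} Fix $h\in\mathbb R^p$, and put $\theta_n:=\theta_0+\varepsilon h$, $u^*:=u+\varepsilon R_2h$ and $\gamma:=-\varepsilon R_1h$. Let $y^*$ solve
\[
\dot y^*=b(y^*,u^*,\theta_n)+\Lambda(y^*,u^*,\theta_n)^2\gamma,\qquad y^*_0=y_0.
\]
This holomorphic equation is $C^1$ in the parameter $\varepsilon h$, and has the solution $y$ when the parameter is zero. For large $n$, the solution $y^*$ therefore exists on a fixed simply connected neighborhood of $\overline\Omega$ and converges there to $y$. Moreover $\varepsilon^{-1}(y^*-y)\to\zeta^1h$ in $C^1[0,1]$.

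Apply Lemma \ref{lem:herm} (i), coordinatewise and after scaling, to $\alpha_k=0$ and $\alpha_k'=(\psi a/\Lambda_0^3)(t_k)h$. Call the resulting function $v_n$, with $v_n=0$ if $\psi=0$, and put $v:=\varepsilon v_n$. Since $c_E<c$, we have $\|v\|_\Omega+\|v'\|_\Omega\to0$. Hence Proposition \ref{prop:lift} provides a path $x^n$. The functions $\gamma$, $v$ and $v'$ vanish at $0$, so $\omega(0)=0$ and $x^n_0=x_0$. We obtain an admissible sequence $(\theta_0+\varepsilon h,g_n^h)$.

If $c=0$, then $x^n=x^*$. If $c>0$, then $\varepsilon$ is exponentially small. Lemma \ref{lem:herm} (i) and Proposition \ref{prop:lift} (i) then show that, for some $\kappa>0$ and uniformly over the nodes,
\begin{align*}
\varepsilon^{-1}(y^n-y^*)&=O(e^{-\kappa n}),\\
\varepsilon^{-1}(u^n-u^*)&=\Lambda_*B_*^\sharp\big(\Lambda_*\psi a/\Lambda_0^3-R_1\big)h+O(e^{-\kappa n}).
\end{align*}
Here $\Lambda_*\to\Lambda_0$ and $B_*^\sharp\to B_0^\sharp$ in $C^1[0,1]$. In either case, the piecewise linear interpolant $\zeta_n$ of the values $\varepsilon^{-1}(x^n_{t_k}-x_{t_k})$ vanishes at $0$ and converges to $\zeta h$ in $W^{1,2}[0,1]$.

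\textit{Step 3: reduction to a Gaussian shift.} Under $(\theta_0+\varepsilon h,g_n^h)$ we have
\[
\varepsilon^{-1}(X_{t_k}-x_{t_k})=Z^n_{t_k}+\zeta_n(t_k).
\]
By Lemma \ref{lem:tv}, the law of this vector is within $o(1)$ in total variation of the law of $Z+\zeta h$ on the grid, where $dZ=AZ\,dt+dL$ and $Z_0=0$. The process $Z+\zeta h$ can be generated without knowing $h$ from the observation $W_t+\int_0^t\tilde a_sh\,ds$, $t\le1$: add an independent copy of $J$ and solve the linear equation. By \eqref{info}, this Gaussian shift is in turn a randomization of one observation from $N(h,(I_c+\delta\,\mathrm{Id})^{-1})$.

We use the classical minimax theorem for the normal location model $N(h,\Sigma)$: for each $\delta'>0$ there is a finite set $H\subset\mathbb R^p$ on which every randomized estimator of $h$ has maximal risk at least $\int\mathcal L\,dN(0,\Sigma)-\delta'$ (see \cite[Proposition 8.6 and Theorem 8.11]{vdV}). Apply it to $\varepsilon^{-1}(\tilde\theta_n-\theta_0)$, and select for each $n$ the worst $h\in H$. As $H$ is finite, the selected sequence is admissible, and the total variation errors vanish uniformly on $H$. Letting $\delta'\to0$, we obtain
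\begin{equation}\label{lam}
\sup_{(\theta_n,g_n)}\liminf_{n\to\infty}E\,\mathcal L\big(\varepsilon^{-1}(\tilde\theta_n-\theta_n)\big)\ge\int\mathcal L\,dN\big(0,(I_c+\delta\,\mathrm{Id})^{-1}\big).
\end{equation}

Letting $\delta\to0$ gives the inequality in (i). The statements on equality follow from Theorem \ref{thm:dist} and Proposition \ref{prop:jump}. In case (ii), $I_c=0$ by Lemma \ref{lem:K}. For $\mathcal L(z)=|z|/(1+|z|)$ the right-hand side of \eqref{lam} then tends to $1$. All our alternatives have the Lipschitz constant of $g_0$, so a diagonal choice yields one admissible sequence with risk tending to $1$. This is (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:res}]
Put $u^*:=u$ and $\gamma:=0$, and let $y^*$ solve $\dot y^*=b(y^*,u,\theta_n)$ with $y^*_0=y_0$. Then $y^*-y=O(e^{-cn})$ on a neighborhood of $\overline\Omega$, and $\Lambda_*$ is bounded away from zero on $[0,1]$. The requirements
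\[
\Lambda_*^3v=y-y^*,\qquad(\Lambda_*^3v)'=b(x,\theta_n)-\dot y^*\qquad\text{at }t_0,\dots,t_n
\]
therefore prescribe values $v(t_k)$ and $v'(t_k)$ of order $e^{-cn}$. By Lemma \ref{lem:herm} (i) with $E=[0,1]$, they are met exactly by a function with
\[
\|v\|_\Omega+\|v'\|_\Omega\le e^{-n(c-c^*)+o(n)}\to0.
\]
The path given by Proposition \ref{prop:lift} satisfies $y^n_{t_k}=y_{t_k}$ and $\dot y^n_{t_k}=b(y^n_{t_k},u_{t_k},\theta_n)$. Part (ii) of that proposition gives $u^n_{t_k}=u_{t_k}$, and part (iii) gives admissibility. Now apply Lemma \ref{lem:tv} with $\zeta_n=0$, both to this sequence and to the constant one.
\end{proof}

\begin{corollary}[Balance conditions]\label{cor}
Make the assumptions of Theorem \ref{thm:res}, and let $\varepsilon\to0$ arbitrarily. Each property of an estimator below is required along all admissible sequences.
\begin{enumerate}[label={\rm(\roman*)}]
\item Let $L=W$. An estimator with $\varepsilon^{-1}(\tilde\theta_n-\theta_n)\to N(0,I_0^{-1})$ in law exists if and only if $\log(1/\varepsilon)=o(n)$.
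\item An estimator with error $O_P(\varepsilon)$ exists if and only if
\[
\limsup_{n\to\infty}n^{-1}\log(1/\varepsilon)<c^*.
\]
\item If $\liminf n^{-1}\log(1/\varepsilon)\ge c^*$, then the error $O_P(e^{-cn})$ is attainable for every $c\in(0,c^*)$, and for no $c>c^*$.
\end{enumerate}
\end{corollary}

\begin{proof}
We may pass to subsequences on which $n^{-1}\log(1/\varepsilon)$ has a limit $c'\in[0,\infty]$. Attainability follows from Theorem \ref{thm:dist}, with $\eta=\varepsilon$ in (i) and (ii), and $\eta=e^{-cn}$ in (iii).

By Theorem \ref{thm:res}, no estimator has error $o_P(e^{-cn})$ for any $c>c^*$. This completes (iii), and excludes $c'=\infty$ in (i) and (ii). Theorem \ref{thm:bound} (ii) excludes $c'\in[c^*,\infty)$. If $0<c'<c^*$, then $I_0-I_{c'}$ is positive definite, because $|K_{c'}|<1$ and $a$ is analytic. Theorem \ref{thm:bound} (i) with $\mathcal L(z)=1-e^{-|z|^2}$ then rules out the limit $N(0,I_0^{-1})$.
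\end{proof}

\section{An example}

Consider an Ornstein--Uhlenbeck process with an observed but unmodelled input,
\[
dY_t=(-\theta Y_t+U_t)\,dt+\varepsilon\,dW^1_t,\qquad dU_t=g(t,X_t)\,dt+\varepsilon\,dW^2_t,\qquad Y_0\ne0.
\]
Let $\Omega$ be the disc with center $\frac12$ and radius $R>\frac12$, and let $g_0$ be such that (A1) and (A3) hold. All the other assumptions are satisfied, $D_ub=1$, and $I_c=\int_{K_c}y_t^2\,dt$.

To compute $c^*$ and $K_c$, shift time to $[-\frac12,\frac12]$. Then
\[
G(t,s)=\log\frac{R^2-ts}{R|t-s|}.
\]
Differentiating twice shows that $G(\cdot,s)$ is convex on each side of $s$, and that the even function $F$ is concave. Hence
\[
c^*=F(0)=2\log(2eR).
\]
The optimal error is therefore $\max\{\varepsilon,(2eR)^{-2n}\}$, up to a factor $e^{o(n)}$ in the second term.

Let $0<c<c^*$ and $\sigma=2-\mu_c$. On a gap between two points of $K_c$, the function $V_c=F-\int G(\cdot,s)\sigma(s)\,ds$ would be concave, equal to $c$ at both ends and smaller inside. This is impossible. By symmetry, $K_c=[-r_c,r_c]$ with $0<r_c<\frac12$, so the information is lost at the two ends of the observation period.

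The radius $r_c$ maximizes a functional of Mhaskar--Saff type \cite{MS}. For $0<r\le\frac12$, let $H_r=\int G(\cdot,s)\,\nu_r(ds)$ be the capacitary potential of $[-r,r]$ in $\Omega$, equal to $1$ on $[-r,r]$. Then
\[
\mathcal M(r):=\int(F-c)\,d\nu_r\le\int(F-V_c)\,d\nu_r=\int H_r\sigma\,dt\le\int\sigma\,dt,
\]
with equality throughout exactly when $r=r_c$. Put $\varpi(s):=|(s^2-r^2)(R^4-r^2s^2)|^{-1/2}$. The differential $((z^2-r^2)(R^4-r^2z^2))^{-1/2}dz$ is purely imaginary along the circle and along $[-r,r]$. Hence $H_r(t)=\int_{|t|}^R\varpi\big/\int_r^R\varpi$ for $|t|\ge r$, and $\nu_r$ has density $\varpi\big/(\pi\int_r^R\varpi)$. Thus $r_c$ is the unique maximizer of
\[
\mathcal M(r)=\frac{4\int_r^R\min(s,\frac12)\varpi(s)\,ds-\frac{2c}\pi\int_0^r\varpi(s)\,ds}{\int_r^R\varpi(s)\,ds}.
\]
If $c=\alpha c^*$ with $\alpha\in(0,1)$ fixed and $R\to\infty$, then uniformly in $r$,
\[
\mathcal M(r)=2-2\alpha-2\,\frac{\alpha\log(er)+\arcosh\frac1{2r}-\sqrt{1-4r^2}}{\log(2R/r)}+O(R^{-2}).
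\]
The numerator tends to infinity as $r\to0$ and has derivative $(\alpha-\sqrt{1-4r^2})/r$. It follows that the informative fraction of the observation period satisfies
\[
|K_c|\to\sqrt{1-\alpha^2}.
\]
This agrees with the unsaturated region for the discrete Chebyshev polynomials in \cite{Ra}.

\appendix
\section{Appendix}

\begin{lemma}\label{lem:riem}
Let $m_k\in\{0,1,2\}$ depend on $n$, and suppose that $n^{-1}\sum_{k=0}^nm_k\delta_{t_k}\to\mu\,dt$ weakly. If $t_{j(z)}$ is a node nearest to $z$, then uniformly in $z\in\overline\Omega$,
\[
\frac1n\sum_{k\ne j(z)}m_kG(z,t_k)\to\int_0^1G(z,s)\mu(s)\,ds.
\]
\end{lemma}

\begin{proof}
For fixed $N$ the claim holds with $\min(G,N)$ in place of $G$, since this function is continuous on $\overline\Omega\times[0,1]$. The remainder satisfies
\[
(G(z,s)-N)_+\le\log_+\frac{\delta}{|\operatorname{Re}z-s|},\qquad\delta:=Ce^{-N}.
\]
Its integral against $\mu\le2$ is at most $4\delta$. The $i$-th node on either side of $t_{j(z)}$ is at distance at least $i/(2n)$ from $\operatorname{Re}z$. The remainder therefore contributes at most $4n^{-1}\sum_{i\ge1}\log_+(2n\delta/i)\le8\delta$ to the sum. Let $N\to\infty$.
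\end{proof}

\begin{lemma}\label{lem:tv}
Assume {\rm(A5)}. Let $(\theta_n,g_n)$ be admissible, with $g_n-g_0$ depending on $t$ only. Let $\zeta_n\to\zeta$ in $W^{1,2}([0,1];\mathbb R^d)$ with $\zeta_n(0)=0$. Then the law of $Z^n+\zeta_n$ converges in total variation to that of $Z+\zeta$, where $dZ_t=A_tZ_t\,dt+dL_t$ and $Z_0=0$.
\end{lemma}

\begin{proof}
Put $\mathbf b_n(t,\cdot):=(b(\cdot,\theta_n),g_0(t,\cdot))$. Both processes start at $0$ and are driven by $L$. Their drifts are
\begin{align*}
\beta_n(t,z)&=\dot\zeta_n(t)+\varepsilon^{-1}\big\{\mathbf b_n\big(t,x^n_t+\varepsilon(z-\zeta_n(t))\big)-\mathbf b_n(t,x^n_t)\big\},\\
\beta(t,z)&=\dot\zeta(t)+A_t(z-\zeta(t)),
\end{align*}
and these are Lipschitz in $z$ with a common constant. The difference $\beta_n-\beta-(\dot\zeta_n-\dot\zeta)$ tends to zero pointwise and is bounded by $C(1+|z|)$.

Condition on the path of $J$. After subtracting $J$, both processes solve Lipschitz equations driven by $W$. By Girsanov's theorem, the Kullback--Leibler divergence of the conditional law of $Z+\zeta$ from that of $Z^n+\zeta_n$ is
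\[
\frac12E\Big[\int_0^1|\beta_n-\beta|^2\big(t,Z_t+\zeta(t)\big)\,dt\,\Big|\,J\Big].
\]
Since $E[\sup_t|Z_t|^2\mid J]<\infty$, this tends to zero almost surely by dominated convergence. Pinsker's inequality gives convergence of the conditional laws in total variation. Integrating over $J$ completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AS} B. Adcock and A. Shadrin. Fast and stable approximation of analytic functions from equispaced samples via polynomial frames. arXiv:2110.03755.
\bibitem{Be} A. R. Bergstrom. The estimation of open higher-order continuous time dynamic models with mixed stock and flow data. \textit{Econometric Theory} 2 (1986), 350--373.
\bibitem{DKM} P. Deift, T. Kriecherbauer and K. T.-R. McLaughlin. New results on the equilibrium measure for logarithmic potentials in the presence of an external field. \textit{J. Approx. Theory} 95 (1998), 388--475.
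\bibitem{DS} P. D. Dragnev and E. B. Saff. Constrained energy problems with applications to orthogonal polynomials of a discrete variable. \textit{J. Anal. Math.} 72 (1997), 223--259.
\bibitem{GC} V. Genon-Catalot. Maximum contrast estimation for diffusion processes from discrete observations. \textit{Statistics} 21 (1990), 99--116.
\bibitem{GS} A. Gloter and M. S{\o}rensen. Estimation for stochastic differential equations with a small diffusion coefficient. \textit{Stochastic Process. Appl.} 119 (2009), 679--699.
\bibitem{GLV} R. Guy, C. Lar\'edo and E. Vergu. Parametric inference for discretely observed multidimensional diffusions with small diffusion coefficient. \textit{Stochastic Process. Appl.} 124 (2014), 51--80.
\bibitem{KD} R. T. Keller and Q. Du. Discovery of dynamics using linear multistep methods. \textit{SIAM J. Numer. Anal.} 59 (2021), 429--455.
\bibitem{KS} M. Kobayashi and Y. Shimizu. Least squares estimators based on the Adams method for stochastic differential equations with small L\'evy noise. arXiv:2201.06787.
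\bibitem{La} C. Lar\'edo. A sufficient condition for asymptotic sufficiency of incomplete observations of a diffusion process. \textit{Ann. Statist.} 18 (1990), 1158--1171.
\bibitem{LSS} H. Long, Y. Shimizu and W. Sun. Least squares estimators for discretely observed stochastic processes driven by small L\'evy noises. \textit{J. Multivariate Anal.} 116 (2013), 422--439.
\bibitem{Ma} C. Mancini. Non-parametric threshold estimation for models with stochastic diffusion coefficient and jumps. \textit{Scand. J. Stat.} 36 (2009), 270--296.
\bibitem{Mc} J. R. McCrorie. Interpolating exogenous variables in continuous time dynamic models. \textit{J. Econom. Dynam. Control} 25 (2001), 1399--1427.
\bibitem{MB} D. A. Messenger and D. M. Bortz. Weak SINDy: Galerkin-based data-driven model selection. \textit{Multiscale Model. Simul.} 19 (2021), 1474--1497.
\bibitem{MS} H. N. Mhaskar and E. B. Saff. Where does the sup norm of a weighted polynomial live? \textit{Constr. Approx.} 1 (1985), 71--91.
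\bibitem{PTK} R. B. Platte, L. N. Trefethen and A. B. J. Kuijlaars. Impossibility of fast stable approximation of analytic functions from equispaced samples. \textit{SIAM Rev.} 53 (2011), 308--318.
\bibitem{Ra} E. A. Rakhmanov. Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. \textit{Sb. Math.} 187 (1996), 1213--1228.
\bibitem{RHCC} J. O. Ramsay, G. Hooker, D. Campbell and J. Cao. Parameter estimation for differential equations: a generalized smoothing approach. \textit{J. R. Stat. Soc. Ser. B} 69 (2007), 741--796.
\bibitem{SS} G. Schmeisser and F. Stenger. Sinc approximation with a Gaussian multiplier. \textit{Sampl. Theory Signal Image Process.} 6 (2007), 199--221.
\bibitem{Sh} Y. Shimizu. Threshold estimation for stochastic processes with small noise. \textit{Scand. J. Stat.} 44 (2017), 951--988.
\bibitem{To} J.-C. Tougeron. Id\'eaux de fonctions diff\'erentiables. I. \textit{Ann. Inst. Fourier} 18 (1968), 177--240.
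\bibitem{vdV} A. W. van der Vaart. \textit{Asymptotic Statistics}. Cambridge University Press, 1998.
\end{thebibliography}

\end{document}
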